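\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\nrm}[1]{\|#1\|_{\infty}}

\begin{document}

\title{On the Value Loss of Linear Belief Compression\\[4pt]
\large A proof from a single linear identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear belief compression replaces a partially observable Markov decision process (POMDP) by a smaller model, at the price of an error in the value function. Wang, Crook, Tang and Lemon bounded this error in terms of the compression matrix. This paper derives their bound by subtracting two linear equations and taking norms. The argument needs no auxiliary lemma. It also gives a sharper bound, which is independent of the number of observations and is attained. Additionally, the norm in which the bound must be read when rewards are negative is identified.
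\end{abstract}

\section{Introduction}

An agent that cannot observe the state of its environment has to plan with a belief, i.e.\ a probability distribution over the states. In a large POMDP beliefs have many coordinates, and it is natural to compress them before planning. Linear methods for doing so include value-directed compression \citep{Poupart02} and methods based on nonnegative matrix factorisation (NMF) \citep{Li07,Theocharous10}.

\citet{Wang15} analysed these methods together. They observed that a linear compression inserts a single square matrix $A$ into the Bellman recursion, turning the value function $V$ into a function $\bar V$. Their main estimate (their Theorem 3) states that if $\eta\nrm{A}<1$, then
\begin{equation}\label{target}
\nrm{V-\bar V}\le\frac{\nrm{I-A}}{1-\eta\nrm{A}}\bigl(\nrm{R}+\eta|\mathcal Z|\nrm{V^*}\bigr)
\end{equation}
where $\eta$ is the discount factor, $R$ the reward matrix, $\mathcal Z$ the observation set and $V^*$ the optimal value function. Their proof, the only one we are aware of, splits the error into three terms and estimates each under a maximum over actions and $\alpha$-vectors. It appeals to a contraction lemma for the compressed Bellman operator, which rests in turn on a rescaling lemma and on the contraction property of the ordinary Bellman operator.

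The proof given here evaluates all policies at once, so that the recursions become linear and the error satisfies an exact equation. Both ingredients are borrowed. Evaluating a POMDP policy by a linear system on pairs of a controller node and a hidden state is standard \citep{Hansen98,Meuleau99}. The error equation is the one used for projected linear equations by \citet{Yu10}; see also \citet{Tsitsiklis97} and \citet{Scherrer10}. Our contribution is to notice that together they prove Eq.~(\ref{target}), whether or not $A$ is a projection, and that the factor $|\mathcal Z|$ is unnecessary.

After fixing notation (\S2), we write down the compressed recursion (\S3), recall the lossless case (\S3.1) and prove the bound (\S3.2). The remaining discussion is not used in that proof. It shows that the bound is attained (\S4) and examines a smaller norm of $V^*$ (\S4.1 and \S4.2), and is followed by a conclusion (\S5).

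\section{POMDP Basics}

Consider a POMDP with $n$ states, finite sets $\mathcal A$ of actions and $\mathcal Z$ of observations, and discount factor $0<\eta<1$. The column $R_{\cdot,a}$ lists the rewards of action $a$, which may have either sign. The entry $T^{a,z}_{ij}$ is the probability that action $a$ in state $i$ leads to state $j$ and observation $z$. Thus $T^{a,z}\ge0$, and each row of $\sum_zT^{a,z}$ sums to one. Beliefs are row vectors, and $e_i$ is the belief concentrated on state $i$. For a matrix, $\nrm{\cdot}$ is the largest absolute row sum.

\subsection{Policy and Value Function}

A policy $\pi$ assigns an action to each finite sequence of observations. It consists of a first action $a_\pi$ and, for each $z$, a policy $\pi_z$ to be followed after observing $z$. Any rule mapping beliefs to actions, started at a given belief, is a policy in this sense.

We work with bounded families $U=(U^\pi)_\pi$ of column vectors, one for each policy, with the norm $\nrm{U}=\sup_\pi\nrm{U^\pi}$. Matrices act on a family member by member. Define:
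\[
r^\pi=R_{\cdot,a_\pi}\qquad\text{and}\qquad (PU)^\pi=\sum_zT^{a_\pi,z}U^{\pi_z}.
\]
Then $\nrm{r}\le\nrm{R}$. Moreover $\nrm{PU}\le\nrm{U}$, because each entry of $PU$ is an average of entries of $U$. The expected discounted rewards of all policies from all states form the family $V=\sum_{t\ge0}(\eta P)^tr$, which satisfies:
\begin{equation}\label{true}
V=r+\eta PV.
\end{equation}
The member $V^\pi$ is the $\alpha$-vector of $\pi$, and the value of $\pi$ at belief $b$ is $bV^\pi$.

\subsection{Value Iteration}

The optimal value function is $V^*(x)=\sup_\pi xV^\pi$. Since $a_\pi$ and the continuations $\pi_z$ can be chosen independently, Eq.~(\ref{true}) gives the usual fixed-point equation of value iteration:
\begin{equation}\label{bellman}
V^*(x)=\max_a\Bigl[xR_{\cdot,a}+\eta\sum_zV^*(xT^{a,z})\Bigr].
\end{equation}
Here $x$ is any row vector, as a compression can send a belief to a vector with negative entries. Accordingly, the supremum norm of $V^*$ is taken over the unit ball:
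\begin{equation}\label{norm}
\nrm{V^*}:=\sup_{\|x\|_1\le1}|V^*(x)|=\nrm{V}.
\end{equation}
In the last equality, $\le$ follows from $|xV^\pi|\le\|x\|_1\nrm{V^\pi}$, and $\ge$ from taking $x=\pm e_i$.

\citet{Wang15} leave the domain of this supremum implicit, but use $\nrm{V}\le\nrm{V^*}$ as a fact in their proof. That inequality is all we need from Eq.~(\ref{norm}). For $R\ge0$ one may equally take the supremum over beliefs alone, whereas for general rewards doing so would make Eq.~(\ref{target}) false (\S4.1).

\section{Linear Belief Compression}

A linear compression is given by matrices $F\in\mathbb R^{n\times k}$ and $F^\dag\in\mathbb R^{k\times n}$. The compressed model has beliefs $bF$, rewards $F^\dag R$ and transition matrices $F^\dag T^{a,z}F$. Its values therefore obey $\tilde V=F^\dag(r+\eta PF\tilde V)$. Following \citet{Wang15}, put $A=FF^\dag$ and $\bar V=F\tilde V$, so that the compressed value of $\pi$ at $bF$ is $b\bar V^\pi$, and:
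\begin{equation}\label{compressed}
\bar V=A(r+\eta P\bar V).
\end{equation}
This is their Eq.~(13), written for all policies together. As in their proof, the loss $\nrm{V-\bar V}$ is the worst error over all policies. The optimal compressed value is $\bar V^*(x)=\sup_\pi x\bar V^\pi$.

\subsection{Lossless Belief Compression}

For completeness we recall their Theorem 2, with their induction in the present notation. Let $V_m$ and $\bar V_m$ be the values at horizon $m$, obtained by iterating Eq.~(\ref{true}) and Eq.~(\ref{compressed}) from zero. Let $\mathcal B$ be the set of reachable beliefs.

\begin{theorem}[Wang et al.]
Suppose that (i) $AR=R$ and $AT^{a,z}=T^{a,z}$ for all $a,z$, or (ii) $bA=b$ for all $b\in\mathcal B$. Then $b\bar V_m^\pi=bV_m^\pi$ for all $\pi$, all $b\in\mathcal B$ and all $m$, and hence also in the limit $m\to\infty$.
\end{theorem}

\begin{proof}
Under (i) the two recursions coincide. Under (ii),
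\[
b(V_{m+1}-\bar V_{m+1})^\pi=\eta\sum_zbT^{a_\pi,z}(V_m-\bar V_m)^{\pi_z}.
\]
Each $bT^{a_\pi,z}$ is a multiple of a reachable belief, so this vanishes by induction.
\end{proof}

\subsection{Value Loss of Lossy Belief Compression}

\begin{theorem}\label{main}
Let $A$ be any real $n\times n$ matrix with $\eta\nrm{A}<1$. Then Eq.~(\ref{compressed}) has a unique bounded solution $\bar V$, and
\[
\nrm{V-\bar V}\le\frac{\nrm{(I-A)V}}{1-\eta\nrm{A}}
\le\frac{\nrm{I-A}}{1-\eta\nrm{A}}\bigl(\nrm{R}+\eta\nrm{V^*}\bigr).
\]
In particular, Eq.~(\ref{target}) holds.
\end{theorem}

\begin{proof}
The operator $\eta AP$ has norm at most $\eta\nrm{A}<1$, so the unique bounded solution is the geometric series $\sum_{t\ge0}(\eta AP)^tAr$. Multiplying Eq.~(\ref{true}) by $A$ and subtracting Eq.~(\ref{compressed}) gives $AV-\bar V=\eta AP(V-\bar V)$, that is:
\begin{equation}\label{identity}
V-\bar V=(I-A)V+\eta AP(V-\bar V).
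\end{equation}
Taking norms gives the first inequality. The second holds because $\nrm{V}\le\nrm{R}+\eta\nrm{V^*}$, by Eq.~(\ref{true}) and Eq.~(\ref{norm}).
\end{proof}

Taking suprema over $\pi$ shows that $|V^*(b)-\bar V^*(b)|\le\nrm{V-\bar V}$ for every belief $b$, so the same bounds hold for the optimal values.

\section{Sharpness of the Bound}

Both inequalities of Theorem~\ref{main} can be equalities, even for a nonnegative compression with $F^\dag=F^\top$.

\begin{example}\label{tight}
Take two absorbing states, one observation, one action with rewards $(1,0)^\top$, and $\eta<1/2$. Let $F=(\sqrt2,0)^\top$ and $A=FF^\top=\mathrm{diag}(2,0)$. Then $\nrm{A}=2$, $\nrm{I-A}=\nrm{R}=1$ and $\nrm{(I-A)V}=\nrm{V^*}=1/(1-\eta)$. The loss is
\begin{equation}\label{gap}
\frac{2}{1-2\eta}-\frac1{1-\eta}=\frac1{(1-\eta)(1-2\eta)},
\end{equation}
which equals both bounds.
\end{example}

\subsection{Deficiency of the Norm over Beliefs}

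One might wish to replace $\nrm{V^*}$ in Eq.~(\ref{target}) by
\[
v=\sup\{|V^*(b)|:b\text{ is a belief}\}.
\]
If $R\ge0$ this changes nothing, since then $0\le V^\pi_i\le V^*(e_i)\le v$. With negative rewards, however, $v$ ignores the poor policies, and the resulting statement is false.

\begin{example}
In Example~\ref{tight}, change the rewards to $(-1,0)^\top$ and add a second action with zero rewards. Now $v=0$, so the proposed bound is $1/(1-2\eta)$. The policy that always takes the first action still has the larger error in Eq.~(\ref{gap}).
\end{example}

The statement remains false if only the optimal values are compared.

\begin{example}\label{signed}
Take three states, one observation and $\eta<1/2$. There are two actions, with rewards $(0,-1,-1)^\top$ and $0$. Both have the transition matrix $T$ given by $1\mapsto1$, $2\mapsto3$, $3\mapsto3$. Let
\[
F=\begin{pmatrix}1&0\\-1&0\\0&\sqrt2\end{pmatrix},\qquad
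A=FF^\top=\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&2\end{pmatrix}.
\]
Again $v=0$ and the proposed bound is $1/(1-2\eta)$. By induction, $e_1(AT)^tA=(1,-1,2-2^{t+1})$, so in the compressed model the first action earns $2^{t+1}-1$ at time $t$. Hence $\bar V^*(e_1)-V^*(e_1)=\sum_{t\ge0}\eta^t(2^{t+1}-1)$, which is once more the quantity in Eq.~(\ref{gap}).
\end{example}

\subsection{On Nonnegative Compressions}

Example~\ref{signed} uses negative entries of $A$. This leaves the question of whether $v$ suffices when only optimal values are compared and $A$ is nonnegative of rank $k<n$, as in NMF-based compression. It does. This is a separate statement from Theorem~\ref{main}, and the argument of \citet{Wang15} does not give it either, since $\nrm{V}\le v$ may fail.

\begin{proposition}
If $A\ge0$ is singular and $\eta\nrm{A}<1$, then for every belief $b$,
\[
|V^*(b)-\bar V^*(b)|\le K:=\frac{\nrm{I-A}}{1-\eta\nrm{A}}\bigl(\nrm{R}+\eta v\bigr).
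\]
\end{proposition}

\begin{proof}
With a single action $v=\nrm{V}$ and Theorem~\ref{main} applies, so assume $|\mathcal A|\ge2$. Write $\kappa=\nrm{A}$, $\epsilon=\nrm{I-A}$, $\rho=\nrm{R}$ and $L=\epsilon\rho/(1-\eta\kappa)$. Singularity gives $\epsilon\ge1$. Also $|\kappa-\epsilon|\le1$, so $\kappa\le2\epsilon$. Both optimal value functions are positively homogeneous and bounded on beliefs, and as in Eq.~(\ref{bellman}):
\begin{equation}\label{bellmanbar}
\bar V^*(b)=\max_a\Bigl[bAR_{\cdot,a}+\eta\sum_z\bar V^*(bAT^{a,z})\Bigr].
\end{equation}
The vectors $bAT^{a,z}$ are nonnegative, with total mass $\|bA\|_1\le\kappa$ over $z$.

Suppose that $\sigma\bar V^*\le L$ on beliefs, for a sign $\sigma=\pm1$. Comparing Eq.~(\ref{bellman}) with Eq.~(\ref{bellmanbar}) then gives
\[
\sigma\bigl(\bar V^*(b)-V^*(b)\bigr)\le\epsilon\rho+\eta\kappa L+\eta v=L+\eta v\le K.
\]
Averaging over actions shows that $\max_abAR_{\cdot,a}\ge-\kappa\rho/2\ge-\epsilon\rho$. By Eq.~(\ref{bellmanbar}), the supposition thus holds for $\sigma=-1$. If $\kappa\le1$, then $bAR_{\cdot,a}\le\epsilon\rho$ and it holds for $\sigma=1$ too.

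It remains to prove $\bar V^*-V^*\le K$ when $\kappa>1$. In this case $\nrm{V}\le\rho/(1-\eta)\le K$. By Eq.~(\ref{true}), every entry of every $V^\pi$ is therefore at least $-(\rho+\eta K)$. Every entry is also at most $v$, and $v\le\rho+\eta v$ by Eq.~(\ref{bellman}). Let $\kappa_i$ be the $i$th row sum of $A$, and put
\[
\delta=\tfrac12(1+\kappa-\epsilon)\in[0,1],\qquad t_i=\max(0,\delta-A_{ii})\in[0,1].
\]
From $\epsilon\ge1+\kappa_i-2A_{ii}$ we get $2t_i\le\kappa-\kappa_i$. Row $i$ of $A-\delta I$ has negative mass $t_i$ and positive mass $\kappa_i-\delta+t_i$. Hence
\begin{align*}
\bigl((A-\delta I)V^\pi\bigr)_i+(1-\delta)v
&\le(\epsilon+\kappa_i-\kappa+t_i)v+t_i(\rho+\eta K)\\
&\le(\epsilon-t_i)(\rho+\eta v)+t_i(\rho+\eta K)\\
&\le(1-\eta\kappa)K+\eta t_iK\ \le\ (1-\eta\kappa_i)K.
\end{align*}
Average over $i$ with weights $b_i$, use $\delta bV^\pi\le V^*(b)+(1-\delta)v$, and take the supremum over $\pi$. This yields
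\[
V^*(bA)-V^*(b)\le(1-\eta\|bA\|_1)K.
\]
Finally, let $D\ge0$ be the least number with $\bar V^*-V^*\le K+D$ on beliefs. Eq.~(\ref{bellman}) at $x=bA$ and Eq.~(\ref{bellmanbar}) give
\[
\bar V^*(b)-V^*(bA)\le\eta\|bA\|_1(K+D).
\]
Adding the last two inequalities shows $D\le\eta\kappa D$, so $D=0$.
\end{proof}

\section{Conclusion}

When all policies are evaluated together, the error of a linear belief compression satisfies the linear identity in Eq.~(\ref{identity}). The bound of \citet{Wang15} follows by taking norms, with no dependence on the number of observations. The identity also shows that the loss is governed by $(I-A)V$, the error in reconstructing the $\alpha$-vectors. That error can be small, whereas $\nrm{I-A}\ge1$ for every compression that reduces the dimension.

\end{document}
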